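# Worst-Case Behavior of a Least 2-Norm Refinement Procedure for Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The reweighted least 2-norm procedure that ends Setiono's interior algorithm is analyzed in exact arithmetic, with its exit test removed and its small default weight replaced by zero. For $m$ independent equations in $n$ variables, only $O((n-m+1)^2\log(n/\delta))$ passes change some component by more than $\delta$ relative to its last two values. This bound does not depend on the data or the starting point, and its order is attained by a family of programs for $\delta\le 1/(2n)$. Unless the procedure breaks down on an inconsistent system, it converges to the analytic center of a face. Approaching that limit from the least 2-norm solution can nevertheless take exponentially many passes, even with bounded integer data.

## 1 Introduction

A solvable linear program

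$$\min_x\ cx\quad s.t.\quad Ax=b,\ x\ge0 \tag{1}$$

has a unique solution of least 2-norm. For all sufficiently small $\epsilon>0$ this solution also solves [Mangasarian & Meyer, 1979]

$$\min_x\ cx+\frac{\epsilon}{2}xx\quad s.t.\quad Ax=b,\ x\ge0. \tag{2}$$

The algorithm of [Setiono, 1990] seeks it by Newton steps on a logarithmic penalty function for the dual of (2), an approach developed further in [Tseng, 1993]. Setiono's reported solutions, however, come from a second iteration, which is attributed there to [Gay, 1989] and is run after the Newton steps. One pass of this refinement replaces $x$ by

$$DA^t(ADA^t)^{-1}b,\qquad D_{jj}:=\begin{cases}x_j^2&\text{if }x_j\ge10^{-8}\\ 10^{-12}&\text{otherwise,}\end{cases} \tag{3}$$

where $D$ is diagonal. Passes are repeated until a primal-dual feasibility test is met or an iteration limit is reached. The report does not analyze this loop. We ask how long the passes can keep changing the point, and where they take it.

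If $D_{jj}=x_j^2$ regardless of sign, then (3) is the basic FOCUSS iteration of [Gorodnitsky & Rao, 1997], who showed local quadratic convergence to sparse solutions. Convergence of this family of methods to stationary points is studied in [Rao & Kreutz-Delgado, 1999] and [Xie et al, 2015]. A regularized version that discards negative components appears in [Murray & Kreutz-Delgado, 2006]. For smoothed weights there are local rates [Daubechies et al, 2010] and, for 1-norm minimization, a global rate [Kümmerle et al, 2021]. Both assume a null space property of $A$. We know of no earlier polynomial bound for squared weights that is independent of the data.

Such a bound is not to be taken for granted, because a pass from a positive point is a tangent step along a central path (Remark 5). The iteration bound of [Vavasis & Ye, 1996] for following central paths depends on $A$, and no bound polynomial in $n$ alone is possible [Allamigeon et al, 2018].

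We study (3) in exact arithmetic, without the exit test, with $10^{-12}$ replaced by zero and $10^{-8}$ by a threshold $\tau\ge0$. A pass may then be undefined, which we call a breakdown. We call a pass *moving* if it changes some component by more than $\delta$ relative to the last two values of that component. With $A$ of full row rank $m$ and $d:=n-m$, our results are the following.

- For all data and starting points there are $O((d+1)^2\log(n/\delta))$ moving passes. For $\delta\le1/(2n)$ this order is attained by programs with $d=3n/8$.
- If $\tau>0$ and the iterates are bounded above by $R\ge\tau$, there is also a bound that is linear in $d$ and doubly logarithmic in $R/\tau$.
- Barring breakdown, the iterates converge to the analytic center of a face, and they reach it when $\tau>0$.
- For $\tau<1/2$ there are programs with bounded integer data on which the iterates, started at the least 2-norm solution, need $2^{\Omega(n)}$ passes to approach their limit.

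Section 2 states the algorithm and Section 3 proves the upper bounds and convergence. Section 4 constructs the two families of examples, and Section 5 is a summary.

## 2 Reweighted Least 2-Norm (RLN) Algorithm

The following assumption is in force throughout.

**Assumption 1** *The $m\times n$ matrix $A$ has full row rank, and $n\ge2$. We write $d:=n-m$.*

The vector (3) minimizes $zD^{-1}z$ subject to $Az=b$. Giving a component zero weight therefore amounts to fixing it at zero, which leads to the following algorithm.

**Algorithm RLN**

- Initialization

  Choose any $x^0\in\mathbb R^n$ and a threshold $\tau\ge0$. Set $i=0$.

- Iteration (pass $i$)

  1. Define
  $$B^i:=\{j\mid x^i_j>\tau\},\qquad \mathcal L^i:=\{z\mid Az=b,\ z_j=0\text{ for }j\notin B^i\}. \tag{4}$$
  2. If $\mathcal L^i$ is empty, stop with a *breakdown*. Otherwise let $x^{i+1}$ be the unique solution of
  $$\min_z\ \sum_{j\in B^i}\left(z_j/x^i_j\right)^2\quad s.t.\quad z\in\mathcal L^i. \tag{5}$$
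  3. Set $i:=i+1$ and repeat.

Components outside $B^i$ are called *inactive* in pass $i$.

**Definition 2** *Let $0<\delta<1$ and $x^{-1}:=x^0$. Pass $i$ is idle if*

$$|x^{i+1}_j-x^i_j|\le\delta\max\{|x^{i-1}_j|,|x^i_j|\}\quad\text{for all }j,$$

*and it is moving otherwise.*

This test does not depend on the units of the variables. The earlier value $x_j^{i-1}$ is included so that a component tending superlinearly to zero is not counted as moving forever.

**Remark 3** *With a weight $\eta>0$ on the inactive components, a pass minimizes the objective of (5) plus $\eta^{-1}\sum_{j\notin B^i}z_j^2$ subject to $Az=b$. This is an exterior penalty form of (5). Its solution tends to that of (5) as $\eta\to0$ whenever $\mathcal L^i\ne\emptyset$.*

**Remark 4** *Negative components are not exceptional. Setiono assumes a nonempty bounded dual feasible region, so that $A^ty\ge0$ only for $y=0$. The vector (3) has the form $DA^ty$. Under that assumption it has a negative component whenever $b\neq0$.*

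**Remark 5** *Let $x>0$ satisfy $Ax=b$, and let $X:=diag(x)$. Then $x$ is the point with barrier parameter $1$ on the central path for the cost vector $X^{-1}e$, where $e$ is the vector of ones. The derivative $\dot x$ of this path satisfies $A\dot x=0$ and $X^{-2}(x-\dot x)=A^ty$ for some $y$. Hence a pass with $D=X^2$ gives $x-\dot x$, which is the tangent extrapolated to barrier parameter zero.*

## 3 Convergence of RLN

The proof rests on three facts about passes that keep the point positive. First, a component that is small relative to its range is at least squared by each pass. Second, the distance of the other components from their center, measured by a logarithmic potential, essentially doubles in each pass. Consequently the point can move only around the times at which some component becomes small. Third, iterates taken at well separated times of this kind are linearly independent, so there are few such times.

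We first isolate the positive passes. A *stage* is a maximal sequence of consecutive passes with the same set $\mathcal L^i$.

**Lemma 6** *Different stages have sets $\mathcal L^i$ of different dimensions, all between $0$ and $d$. Consider a stage $a\le i\le a'$ with set $\mathcal L$, where $a'$ may be infinite. Let $B$ consist of the indices of the components that do not vanish identically on $\mathcal L$. Then $x^i\in\mathcal L$ and $B^i=B$ for $a<i\le a'$.*

**Proof**
Since $x^{i+1}$ vanishes outside $B^i$, we have $B^{i+1}\subseteq B^i$. The affine sets $\mathcal L^i$ are therefore nested, which gives the first claim.

For $a<i\le a'$ we have $x^i\in\mathcal L^{i-1}=\mathcal L$, and hence $B^i\subseteq B$. The reverse inclusion follows from $\mathcal L=\mathcal L^i$. □

We call $x^{a+1},\dots,x^{a'}$ the *run* of the stage. Every pass of the stage other than the first and the last leads from one point of the run to the next.

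Lemmas 7 to 10 concern a single run with at least two points. We renumber it $x^0,\dots,x^K$, where $1\le K\le\infty$, and delete the components outside $B$. All its points are then positive and have at most $n$ components. Define

$$\mathcal P:=\{z\in\mathcal L\mid z\ge0\},\qquad M_j:=\sup_{z\in\mathcal P}z_j,\qquad r^i_j:=\frac{x^{i+1}_j}{x^i_j},\qquad y^i_j:=\frac{n\,x^i_j}{M_j}.$$

Note that $y^i_j\le n$.

**Lemma 7** *For $0\le i<K$ and every $z\in\mathcal L$,*

$$\sum_j\frac{r^i_jz_j}{x^i_j}=\sum_j\left(2r^i_j-(r^i_j)^2\right)\le n. \tag{6}$$

*The set $\mathcal P$ is bounded, and*

$$r^i_j\le y^i_j,\qquad y^{i+1}_j\le(y^i_j)^2. \tag{7}$$

**Proof**
The optimality condition for (5) is

$$\sum_j x^{i+1}_j(z_j-x^{i+1}_j)/(x^i_j)^2=0\quad\text{for all }z\in\mathcal L.$$

Thus the left side of (6) equals $\sum_j(r^i_j)^2$. Taking $z=x^i$ shows that this number also equals $\sum_jr^i_j$. The equality in (6) follows, and the inequality holds because $2r-r^2\le1$.

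For $z\in\mathcal P$ every term on the left of (6) is nonnegative. Hence $M_j\le nx^i_j/r^i_j$, which proves boundedness and $r_j^i\le y_j^i$. Finally, $y^{i+1}_j=r^i_jy^i_j$. □

At a fixed point of the iteration, (7) reduces to the familiar bound $M_j\le nx_j$ for the analytic center [Sonnevend, 1986].

Call index $j$ *live* at time $i$ if $y^i_j\ge1/2$. If $j$ is not live at time $i$, then (7) gives

$$y^{i+t}_j\le2^{-2^t}\le2^{-t-1}\qquad(0\le t\le K-i). \tag{8}$$

So the set of live indices can only shrink. Pass $i$ is a *loss* if some index is live at time $i$ but not at time $i+1$.

For an index set $F$ and a positive $x\in\mathcal P$, define

$$G_F(x):=\max_{z\in\mathcal P}\ \sum_{j\in F}\log(z_j/x_j)\ \ge0.$$

The maximizers do not depend on $x$. If every index in $F$ is live at time $i$, then

$$G_F(x^i)\le n\log 2n. \tag{9}$$

The next lemma is the doubling property. When $F$ contains all indices it is a rearrangement of weak duality for the analytic centering problem [Boyd & Vandenberghe, 2004].

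**Lemma 8** *For every index set $F$ and $0\le i<K$,*

$$G_F(x^{i+1})\ \ge\ 2G_F(x^i)+\sum_{j\in F}(1-r^i_j)^2-2\sum_{j\notin F}r^i_j. \tag{10}$$

**Proof**
Let $z$ be a maximizer in the definition of $G_F$. Using $\log t\le t-1$, then $z\ge0$ and (6), we obtain

$$\begin{aligned}
2G_F(x^i)-G_F(x^{i+1})&=\sum_{j\in F}\log\frac{r^i_jz_j}{x^i_j}\ \le\ \sum_{j\in F}\frac{r^i_jz_j}{x^i_j}-|F|\\
&\le\sum_j\left(2r^i_j-(r^i_j)^2\right)-|F|\\
&\le-\sum_{j\in F}(1-r^i_j)^2+2\sum_{j\notin F}r^i_j. \qquad\square
\end{aligned}$$

From now on let

$$g:=\lceil2\log_2(8n/\delta)\rceil,\qquad\text{so that}\quad 2^g\ge64n^2/\delta^2. \tag{11}$$

We next bound the number of well separated losses.

**Lemma 9** *If passes $i_1<\dots<i_q$ are losses and consecutive ones are at least $g$ apart, then $q\le\dim\mathcal L+1$.*

**Proof**
For each $l$ choose an index $j_l$ that is live at time $i_l$ but not at time $i_l+1$. Consider the nonnegative $q\times q$ matrix with entries $Y_{kl}:=y^{i_k}_{j_l}$. Its diagonal entries are at least $1/2$, and all its entries are at most $n$. For $k>l$, (8) and (11) give

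$$Y_{kl}\le2^{-(i_k-i_l)}\le(64n)^{-(k-l)}.$$

Multiply each $Y_{kl}$ by $(8n)^{k-l}$, which is a diagonal similarity. Every off-diagonal entry is then at most $8^{-|k-l|}$, so the off-diagonal entries of a row add up to less than $2/7$. The new matrix is strictly diagonally dominant, and therefore $Y$ is nonsingular.

It follows that $x^{i_1},\dots,x^{i_q}$ are linearly independent. They lie in $\mathcal L$, whose linear span has dimension at most $\dim\mathcal L+1$. □

Away from the losses and from the two ends of the run, the point does not move.

**Lemma 10** *Suppose that $g\le i\le K-g$ and that none of the passes $i-g,\dots,i+g-1$ is a loss. Then pass $i$ is idle.*

**Proof**
The live set $F$ is the same at all times from $i-g$ to $i+g$. By (7) and (8),

$$r^l_j\le2^{-g}\qquad(j\notin F,\ \ i-1\le l<i+g).$$

For $j\notin F$ this gives $0<x^{i+1}_j\le x^i_j\le\delta x^{i-1}_j$, so these components satisfy the test of Definition 2.

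Put $\rho:=n2^{-g}$ and $G^l:=G_F(x^l)$. By Lemma 8,

$$G^{l+1}-2\rho\ge2(G^l-2\rho)\qquad(i\le l<i+g). \tag{12}$$

Applying this for $l=i+1,\dots,i+g-1$ and using (9), we get $G^{i+1}\le2\rho+2^{1-g}n\log2n$. Since $G^i\ge0$, Lemma 8 for pass $i$ yields

$$\sum_{j\in F}(1-r^i_j)^2\le G^{i+1}+2\rho\le2^{-g}n(4+2\log2n)\le6n^22^{-g}\le\delta^2.$$

Hence $|x^{i+1}_j-x^i_j|\le\delta x^i_j$ for $j\in F$. □

Lemmas 6 to 10 give the main upper bound.

**Theorem 11** *Let Assumption 1 hold, let $b$, $x^0$ and $\tau\ge0$ be arbitrary, and let $0<\delta<1$. Let $N$ be the total number of moving passes of Algorithm RLN, whether or not it breaks down.*

1. *We have*
$$N\le\tfrac12(d+1)(3d+10)\,\lceil2\log_2(8n/\delta)\rceil. \tag{13}$$
2. *If $\tau>0$ and no component of any iterate exceeds $R$, where $R\ge\tau$, then also*
$$N\le(d+1)\left(2+\left\lceil\log_2(\Gamma/\delta^2)\right\rceil\right),\qquad\Gamma:=n\log(nR^2/\tau^2). \tag{14}$$

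**Proof**

1. Consider a stage of dimension $d'$. In its run select the first loss, then the first loss at least $g$ passes later, and so on. By Lemma 9 at most $d'+1$ losses $i_k$ are selected, and every loss lies in one of the intervals $[i_k,i_k+g-1]$.

   By Lemma 10, a moving pass $i$ of the run satisfies $i<g$, or $i>K-g$, or $i_k-g<i<i_k+2g$ for some $k$. Counting also its first and last passes, the stage has at most
   $$g+(g-1)+(d'+1)(3g-1)+2\le(3d'+5)g$$
   moving passes. This holds trivially for a stage of at most two passes. Summing over $d'=0,\dots,d$ gives (13).

2. In a run, (7) gives $M_j\le n(x^0_j)^2/x^1_j\le nR^2/\tau$. Hence $G_B\le\Gamma$ along the run. For finite $K$, Lemma 8 with $F=B$ gives
   $$\sum_j(1-r^i_j)^2\le G_B(x^{i+1})\le2^{-(K-i-1)}\Gamma.$$
   Thus only the last $\lceil\log_2(\Gamma/\delta^2)\rceil$ passes of the run can be moving. In an infinite run the estimate holds for every finite $K>i$, so no pass is moving. Each of the at most $d+1$ stages has at most two further passes. □

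We now identify the limit. The *analytic center* of a bounded face is the point that maximizes the sum of the logarithms of the components not identically zero on the face. A vertex is its own analytic center.

**Theorem 12** *Let Assumption 1 hold and suppose that Algorithm RLN never breaks down. Then $x^i$ converges to the analytic center $x^*$ of a bounded face of $\{x\mid Ax=b,\ x\ge0\}$. With $F:=\{j\mid x^*_j>0\}$, there is an index $\bar\imath$ such that for all $t\ge0$*

$$\sum_{j\in F}\left(\sqrt{x^{\bar\imath+t}_j/x^*_j}-1\right)^2\le2n\,2^{-2^t},\qquad 0\le x^{\bar\imath+t}_j\le2^{1-2^t}x^{\bar\imath}_j\quad(j\notin F). \tag{15}$$

*If $\tau>0$, then $x^i=x^*$ for all large $i$. If $x^0$ solves (1), then so does $x^*$.*

**Proof**
The last stage has an infinite run. Let $F$ be its final live set, and let $\bar\imath$ be a time of the run at which this set has been reached. The second estimate in (15) follows by multiplying the bounds $r_j^{\bar\imath+l}\le2^{-2^l}$ given by (7) and (8).

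Fix $t$ and put $\rho:=n2^{-2^t}$. Inequality (12) then holds for all $l\ge\bar\imath+t$. Since $G^l$ is bounded by (9), we must have $G^{\bar\imath+t}\le2\rho$.

Let $z$ be a maximizer in the definition of $G_F$, and put $\xi_j:=x^{\bar\imath+t}_j/z_j$ for $j\in F$. Optimality of $z$ gives $\sum_{j\in F}(\xi_j-1)\le0$. Since $\log\xi\le2(\sqrt\xi-1)$,

$$2\rho\ \ge\ G^{\bar\imath+t}\ \ge\ \sum_{j\in F}(\xi_j-1-\log\xi_j)\ \ge\ \sum_{j\in F}\left(\sqrt{\xi_j}-1\right)^2. \tag{16}$$

So the iterates converge to the point $x^*\in\mathcal P$ that agrees with $z$ on $F$ and vanishes elsewhere, and (15) holds. This point maximizes $\sum_{j\in F}\log x_j$ over $\mathcal P$. In particular it does so over the bounded face on which the other components vanish.

If $\tau>0$, no component of the run can tend to zero, so $F=B$. We may then take $\rho=0$, and (16) gives $x^{\bar\imath+t}=x^*$.

Finally, $x^*$ is feasible and vanishes wherever $x^0$ does. If $x^0$ is optimal, complementary slackness shows that $x^*$ is optimal too. □

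**Remark 13** *A ratio test removes breakdown. Let $\tau=0$, start from a feasible $x^0$, and move toward the solution of (5) with the largest stepsize in $[0,1]$ that keeps the point nonnegative. Then $x^i\in\mathcal L^i$, so every pass is defined. A shortened pass makes a positive component zero and is therefore the last of its stage. Runs still consist of full passes, so (13) and the conclusions of Theorem 12 hold for this variant with the same proofs.*

## 4 Worst-case examples

In both families $c=0$, so that every feasible point is optimal. We describe the set $\{x\mid Ax=b\}$ by listing the components of $x$ as affine functions of free parameters. An expression containing $\pm$ stands for two components.

Two systems with one parameter will be used. In both formulas below all components are assumed active. For the components $1\pm s$ with $|s|<1$, a pass is the bijection

$$s\mapsto\frac{2s}{1+s^2},\qquad\text{that is,}\quad\tanh\theta\mapsto\tanh2\theta. \tag{17}$$

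For the components $t,\ t,\ 2-t,\ 1+t$ with $0<t<2$, a pass replaces $t$ by

$$\psi(t):=\frac{2(2-t)^{-2}-(1+t)^{-2}}{2t^{-2}+(2-t)^{-2}+(1+t)^{-2}}. \tag{18}$$

We have $-1<\psi(1/5)<0$, and $\psi(t)\to2$ as $t\to2$. By continuity every point of $(0,2)$ has a preimage in $(0,2)$. Taking successive preimages of $1/5$ gives, for any $I\ge1$, an orbit with $t^0,\dots,t^{I-1}\in(0,2)$ and $t^I\in(-1,0)$. This system will serve as a timer.

**Remark 14** *Breakdown does occur. Take $\tau=0$ and the components $t,\ t+\zeta,\ 2-t,\ 1+t$ with small $\zeta>0$. The pass from $t=1/5$ makes the first two components negative, and they cannot both vanish.*

Within one stage the number of moving passes is at most linear in the dimension. The first family shows that a change of stage can undo the work of the preceding stage, so that the quadratic factor in (13) is needed.

**Theorem 15** *Let $k\ge1$, $\tau\ge0$ and $0<\delta\le1/16$. There is a linear program with real data, $n=8k$ and $d=3k$, on which Algorithm RLN, started at the least 2-norm solution, makes at least*

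$$k^2\left\lfloor\log_2\frac1{8\delta}\right\rfloor$$

*moving passes. For $\delta\le1/(2n)$ this is within an absolute constant factor of (13).*

**Proof**
We take $\tau=0$ until the last step.

1. *The sequence to be imitated.* Let $h:=\lfloor\log_2(1/(8\delta))\rfloor$ and $H:=kh$. Take the $2k$ components $1\pm s_j$ for $j=1,\dots,k$. Write $Q(s,\hat s)$ for their contribution to the objective (5) when the current parameters are $\hat s$. By (17),
   $$\bar s^i_j:=\tanh 2^{\,i-jh}\qquad(0\le i\le H)$$
   is an orbit of this system.

   For $i<H$ and $j=\lfloor i/h\rfloor+1$, the number $\theta:=2^{i-jh}$ lies in $[8\delta,1/2]$. Hence
   $$\bar s^{i+1}_j-\bar s^i_j\ge\theta/\cosh^2 1>3\delta. \tag{19}$$
   Extend $\bar s^i$ periodically with period $H+1$. Let $\ell$ be the linear function for which $Q(s,\bar s^H)+2\ell(s)$ is minimized at $s=\bar s^0$.

2. *The program.* Let $0<\omega<1$ and $\zeta>0$. For $q=1,\dots,k$ add two parameters $t_q,w_q$ and the block of six components
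   $$t_q,\qquad t_q+\zeta\left(w_q-1-\omega^2\ell(s)\right),\qquad2-t_q,\qquad1+t_q,\qquad w_q,\qquad2-w_q.$$
   This defines an affine set of dimension $3k$ in $\mathbb R^{8k}$ whose nonnegative part is bounded. The first two components of block $q$ vanish exactly when
   $$t_q=0,\qquad w_q=1+\omega^2\ell(s). \tag{20}$$

   Put $I_q:=q(H+1)-1$ and start with $s=\bar s^0$. Choose $t^0_q$ so that its orbit under (18) stays in $(0,2)$ before time $I_q$ and lies in $(-1,0)$ at time $I_q$. Choose $w^0_q\in(0,2)$ so that the system $w_q,\ 2-w_q$ on its own has $w_q=\omega$ at time $I_q$. This is possible by (17). We consider only the passes $i\le I_k$.

3. *An auxiliary sequence.* From these starting parameters, set $\zeta=0$ and modify the passes as follows. In pass $i$, for every block with $I_q\le i$, impose (20) and omit the first two components of the block from the objective.

   Blocks with $I_q>i$ then evolve independently. Up to a constant, the objective for the new $s$ is
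   $$Q(s,s^i)+\sum_{q:\,I_q\le i}\left[\left(\frac{1+\omega^2\ell(s)}{w^i_q}\right)^2+\left(\frac{1-\omega^2\ell(s)}{2-w^i_q}\right)^2\right].$$
   We claim that, as $\omega\to0$, we have $s^i\to\bar s^i$, and $w^i_q\to1$ whenever $I_q<i$. Assume this for $i$.

   If $I_q<i$, the nonconstant coefficients of the bracket are $O(\omega^2)$. If $I_q=i$, then $w^i_q=\omega$, and the bracket is a constant plus $2\ell(s)$ plus a quadratic with coefficients $O(\omega^2)$. The limiting objective is therefore $Q(s,\bar s^H)+2\ell(s)$ when $i$ is one of the $I_q$, and $Q(s,\bar s^i)$ otherwise. In both cases it is strictly convex with minimizer $\bar s^{i+1}$. Together with (20), this proves the claim by induction.

   Fix $\omega$ so small that all retained components are positive and the differences corresponding to (19) exceed $2\delta$ in each of the $k$ periods.

4. *The true sequence.* We show by induction that the iterates of RLN tend to the auxiliary ones as $\zeta\downarrow0$. Suppose this holds through time $i$.

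   For small $\zeta$, the inactive components in pass $i$ are exactly the first two of each block with $I_q\le i$. Indeed, these are negative if $I_q=i$ and zero if $I_q<i$, and all other components have positive limits. So pass $i$ imposes the equations (20), which do not involve $\zeta$. Its objective is a quadratic in the parameters whose coefficients tend to those of the strictly convex auxiliary objective. The minimizers therefore converge.

   Fix $\zeta>0$ so small that $x^0>0$ and the strict inequalities of step 3 persist. Since the components $1\pm s_j$ lie in $(0,2)$, there are at least $kH=k^2h$ moving passes.

5. *Scaling.* For $\tau=0$, both the passes and Definition 2 are invariant under positive scaling of the variables. Since the feasible set is nonempty and bounded, Gordan's theorem gives a vector $a=A^ty>0$. The point $x^0$ minimizes $\sum_j(a_j/x^0_j)x_j^2$ subject to $Ax=b$.

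   Multiply variable $j$ by $C\sqrt{a_j/x^0_j}$ with $C>0$. The starting point becomes the least 2-norm solution. For large $C$, every positive component of the finitely many iterates considered exceeds the given $\tau$, so the same passes occur with that threshold.

Finally, if $\delta\le1/(2n)$, then $\log_2(8n/\delta)\le2\log_2(1/\delta)+2\le12h$. This gives the last assertion. □

The second family shows that the idle passes preceding convergence admit no polynomial bound, even in terms of the length of the input. Exponentially slow escape from unstable stationary points is known for gradient descent [Du et al, 2017]. The mechanism here is specific to the sign rule. Successive changes of stage repeatedly square a displacement, after which (17) can only double it.

**Theorem 16** *For every $k\ge1$ there is a linear program with $n=8k+40$ variables and integer data bounded by an absolute constant that has the following property. For every $0\le\tau<1/2$, Algorithm RLN started at the least 2-norm solution never breaks down and converges to an optimal vertex $x^*$, but*

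$$\|x^i-x^*\|_\infty\ge\tfrac12\qquad\text{for all }i\le2^k.$$

**Proof**
The parameters are $p_0,\dots,p_k$ and $s_1,\dots,s_{k+1}$. The components form the blocks

$$\begin{aligned}
U&:\quad1-p_0,\quad73+p_0,\quad36\text{ copies of }2-p_0,\quad2\pm(p_1+s_1),\\
V_l&:\quad1+p_l\pm2p_{l-1},\quad1-p_l\pm s_l&&(1\le l\le k),\\
W_l&:\quad1+s_l\pm s_{l-1},\quad2\text{ copies of }1-s_l&&(2\le l\le k+1).
\end{aligned}$$

Select the components $1-p_0$ and $1+s_2+s_1$, one copy of each $1-s_l$, and each $1-p_l+s_l$. Every parameter is an affine function, with bounded integer coefficients, of at most three of these. Substituting into the remaining components gives a system $Ax=b$ of full row rank with bounded integer entries.

The sums of squares of the components of $V_l$ and of $W_l$ are, respectively,

$$4+4p_l^2+8p_{l-1}^2+2s_l^2\qquad\text{and}\qquad4+4s_l^2+2s_{l-1}^2. \tag{21}$$

These are also the contributions of the blocks to (5) whenever all their current components equal $1$. The sum of squares of $U$ has no linear term, because $-1+73-72=0$. Hence the positive point $x^0$ at which all parameters vanish is the least 2-norm solution.

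1. *The first two passes.* By (21), pass $0$ leaves every parameter other than $p_0$ at zero. The new $p_0$ minimizes
   $$(1-p_0)^2+(1+p_0/73)^2+36(1-p_0/2)^2+8p_0^2,$$
   so that
   $$p_0=\frac{19-73^{-1}}{18+73^{-2}}\in(1,\,1.1).$$
   The inactive components of $x^1$ are $1-p_0$ and $1+p_1-2p_0$. Pass $1$ therefore imposes $p_0=p_1=1$. The new $s_1$ minimizes $4s_1^2+\frac12(1+s_1)^2$, and so equals $\sigma_1:=-1/9$. The other parameters remain zero.

2. *Repeated squaring.* We claim that for $2\le i\le k+2$ the iterate $x^i$ has
   $$p_l=1\ \ (l\le\min\{i-1,k\}),\qquad s_{i-1}=\sigma_{i-1}\in[-\tfrac19,0),$$
   and all other parameters zero. Assume this for some $i\le k+1$ and write $\sigma:=\sigma_{i-1}$. The values of the blocks $V_l$ are
   $$\begin{array}{ll}(4,0,0,0)&\text{if }l<i-1,\\ (4,0,\sigma,-\sigma)&\text{if }l=i-1,\\ (3,-1,1,1)&\text{if }l=i,\\ (1,1,1,1)&\text{if }l>i.\end{array}$$
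   Outside these blocks, $1-p_0=0$ and every other component is at least $8/9$. Thus $\mathcal L^i$ is given by
   $$p_l=1\ \ (l\le\min\{i,k\}),\qquad s_l=0\ \ (l<i).$$
   The component with current value $-\sigma$ vanishes on this set, so it does not matter whether it is active.

   By (21), the free parameters other than $s_i$ enter the objective only through their squares, and they remain zero. The terms containing $s_i$ are
   $$\beta(1+s_i)^2+2(1-s_i)^2+\kappa s_i^2,\qquad\beta:=(1+\sigma)^{-2}+(1-\sigma)^{-2}>2,$$
   where $\kappa=4$ if $i\le k$ and $\kappa=0$ if $i=k+1$. The minimizer $\sigma_i$ satisfies
   $$0<-\sigma_i=\frac{\beta-2}{\beta+2+\kappa}\le\frac{\beta-2}{\beta+2}=\frac{\sigma^2(3-\sigma^2)}{2-\sigma^2+\sigma^4}\le2\sigma^2.$$
   This proves the claim. It also gives $2|\sigma_i|\le(2|\sigma_{i-1}|)^2$, and hence
   $$0<2|\sigma_{k+1}|\le(2/9)^{2^k}\le4^{-2^k}. \tag{22}$$

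3. *The slow escape.* From time $k+2$ on, every parameter except $s:=s_{k+1}$ is fixed. This parameter occurs in two copies of the pair $1\pm s$. It follows (17) as long as $1+s>\tau$, and is set to $-1$ if that inequality ever fails. Since $\sigma_{k+1}<0$, in either case $s\to-1$ without breakdown. The limit $x^*$ is feasible and is determined by its zero components, so it is a vertex.

   While $|s|\le1/2$, a pass at most doubles $|s|$. We also have $s=0$ before time $k+2$. By (22), $|s|\le1/2$ at all times $i\le2^k$. At those times the component $1-s$ is at most $3/2$, whereas its limit is $2$. □

## 5 Summary

Setiono's refinement has been analyzed in exact arithmetic, with zero weight on the inactive components and no exit test. It makes $O((d+1)^2\log(n/\delta))$ moving passes regardless of the data, and this order is attained for $\delta\le1/(2n)$. Barring breakdown, its limit is the analytic center of a face. For thresholds below $1/2$, exponentially many idle passes may precede the approach to this limit, so a small step does not show that the limit is near.

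The analysis does not cover a fixed positive default weight or the dual estimates. The upper bounds use the sign rule, and no claim is made for the iteration that squares negative components as well.

## 6 References

[1] Allamigeon, X., Benchimol, P., Gaubert, S. and Joswig, M. (2018). Log-barrier interior point methods are not strongly polynomial. *SIAM Journal on Applied Algebra and Geometry 2*, pp. 140-178.

[2] Boyd, S. and Vandenberghe, L. (2004). *Convex Optimization.* Cambridge University Press.

[3] Daubechies, I., DeVore, R., Fornasier, M. and Güntürk, C.S. (2010). Iteratively reweighted least squares minimization for sparse recovery. *Communications on Pure and Applied Mathematics 63*, pp. 1-38.

[4] Du, S.S., Jin, C., Lee, J.D., Jordan, M.I., Póczos, B. and Singh, A. (2017). Gradient descent can take exponential time to escape saddle points. *Advances in Neural Information Processing Systems 30*.

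[5] Gay, D.M. (1989). Stopping tests that compute optimal solutions for interior-point linear programming algorithms. Manuscript, AT&T Bell Laboratories. Cited as described in [11].

[6] Gorodnitsky, I.F. and Rao, B.D. (1997). Sparse signal reconstruction from limited data using FOCUSS: A re-weighted minimum norm algorithm. *IEEE Transactions on Signal Processing 45*, pp. 600-616.

[7] Kümmerle, C., Mayrink Verdun, C. and Stöger, D. (2021). Iteratively reweighted least squares for basis pursuit with global linear convergence rate. *Advances in Neural Information Processing Systems 34*. arXiv:2012.12250.

[8] Mangasarian, O.L. and Meyer, R.R. (1979). Nonlinear perturbation of linear programs. *SIAM Journal on Control and Optimization 17*, pp. 745-752.

[9] Murray, J.F. and Kreutz-Delgado, K. (2006). Learning sparse overcomplete codes for images. *Journal of VLSI Signal Processing 45*, pp. 97-110.

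[10] Rao, B.D. and Kreutz-Delgado, K. (1999). An affine scaling methodology for best basis selection. *IEEE Transactions on Signal Processing 47*, pp. 187-200.

[11] Setiono, R. (1990). Interior dual least 2-norm algorithm for linear programs. Technical Report #950, Computer Sciences Department, University of Wisconsin-Madison.

[12] Sonnevend, G. (1986). An "analytical centre" for polyhedrons and new classes of global algorithms for linear (smooth, convex) programming. *Lecture Notes in Control and Information Sciences 84*, Springer-Verlag, pp. 866-875.

[13] Tseng, P. (1993). A path-following algorithm for linear programming using quadratic and logarithmic penalty functions. *SIAM Journal on Control and Optimization 31*, pp. 1578-1598.

[14] Vavasis, S.A. and Ye, Y. (1996). A primal-dual interior point method whose running time depends only on the constraint matrix. *Mathematical Programming 74*, pp. 79-120.

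[15] Xie, K., He, Z. and Cichocki, A. (2015). Convergence analysis of the FOCUSS algorithm. *IEEE Transactions on Neural Networks and Learning Systems 26*, pp. 601-613. arXiv:1202.5470.
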